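# Costly Attention and the Fragility of Policy Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-candidate competition in a symmetric electorate whose news about valence is designed flexibly, before platforms are seen, and absorbed at an attention cost. Hu, Li, and Segal show that office-motivated candidates may polarize in this setting, although convergence is always an equilibrium. We show that an arbitrarily small concern for policy forces them apart. With a binary state and a strictly convex posterior-separable cost, symmetric equilibria exist. In each of them, pure or mixed, the expected distance between platforms is at least the net value of news to an indifferent voter. The bound does not depend on the small policy weight, on how news is personalized, or on whether news comes from competitors or from a monopolist serving all voters. A similar bound covers asymmetric equilibria if centrists are decisive or preferences are not too dispersed. A centrist majority with distance utility and its own feed is never better off than without news. In the three-type model of Hu, Li, and Segal, their most polarized profile is the only possible deterministic limit of symmetric equilibria as the policy weight vanishes. With a bounded continuous state and voters who choose their own signals, every positive Shannon cost gives a positive bound, even where free information yields exact convergence.

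## 1 Introduction

Does the way voters get their news make politicians polarize? Hu, Li, and Segal (2022; hereafter HLS) explain why it might. A voter who finds attention costly wants only a voting recommendation, and she will attend only to one that she strictly prefers to obey. Small changes of platform then move no votes, so office-motivated candidates can remain apart. The same inertia also sustains convergence. The equilibrium policies in HLS form an interval that starts at the median, and polarization is measured by its upper end. Nothing in their model makes a candidate want to leave the center.

A natural response is to let candidates care a little about policy. Since Calvert (1985), the standard expectation has been that a little policy motivation causes only a little divergence. This paper shows that the expectation fails when news is endogenous.

We give the candidates in HLS a small weight $\varepsilon>0$ on the enacted policy and allow mixed strategies. The electorate is symmetric, with any finite number of types and concave preferences. Let $V^*$ be the largest surplus, net of attention costs, that news can give a voter who is indifferent between the platforms. Our main theorem says that symmetric equilibria exist and that all of them satisfy

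$$\mathbb E|a_R-a_L|\ \ge\ V^*,$$

where policy is measured so that voters' marginal utilities are at most one. The right-hand side does not involve $\varepsilon$. It is the same under broadcast and personalized news, under any correlation between feeds, and under competition and full-service monopoly. Restricting personalization or introducing competition therefore cannot restore convergence. A similar bound holds for asymmetric equilibria when centrists are decisive or preferences are not too dispersed, which covers the baseline model of HLS.

Two observations drive the result. First, if platforms are expected to be close, optimal news never leaves a voter near indifference about valence. Second, if no voter is near indifference, a candidate can move some way toward his preferred policy and still win half the time. Convergence needs swing voters, and the expectation of convergence removes them.

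Our second theorem concerns welfare. Suppose that centrists form a majority, have distance utility, and receive their own feed. Then in every equilibrium, symmetric or not, they are no better off than with no news and convergent platforms. Their entire gain from learning about valence is lost through more extreme policies. In this case the bound improves to $2V^*$, and the constant is optimal over our class of costs.

Our third theorem supplies a foundation for the polarization measure of HLS. In their baseline model, if symmetric equilibrium platforms approach a deterministic profile $(-a,a)$, $a\ge0$, as $\varepsilon\to0$, that profile is the most polarized one in their interval. We construct such equilibria when centrists are decisive.

The mechanism does not depend on a binary state. With continuously distributed valence and free information, the classical conclusion holds in a strong form: under standard conditions, both candidates choose exactly the median once $\varepsilon$ is small. If voters instead choose their own signals at any positive Shannon cost, divergence in symmetric equilibria has a positive lower bound that is independent of $\varepsilon$.

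Section 2 presents the model, Section 3 the main results, and Section 4 the extensions. Section 5 discusses earlier work, and Section 6 concludes. Proofs are in Appendix A.

## 2 Baseline model

### 2.1 Setup

**Voters.** Candidates $L$ and $R$ choose platforms $a_L,a_R\in\mathcal A=[-\bar a,\bar a]$, where $\bar a\ge2$. Voters have types $k\in\mathcal K=\{-K,\dots,K\}$, $K\ge0$, with population shares $q(k)=q(-k)>0$. Type $k$ values policy $a$ at $u(a,k)$. Her gain from $R$ relative to $L$ is $v_k+\omega$, where

$$v_k=u(a_R,k)-u(a_L,k)$$

and the valence state $\omega$ equals $\pm1$ with equal probability.

**Assumption 1.** *Each $u(\cdot,k)$ is concave and 1-Lipschitz and has a unique maximizer. Moreover, $u(a,k)=u(-a,-k)$.*

The leading example is *distance utility*, $u(a,k)=-|a-t(k)|$, with $t$ odd and nondecreasing.

**News.** A segmentation $\mathcal S$ is a partition of $\mathcal K$ such that $s\in\mathcal S$ implies $-s\in\mathcal S$. News is *broadcast* if there is one segment and *personalized* if all segments are singletons.

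Voters in a segment see the same signal. We identify the signal of segment $s$ with its distribution $F_s$ of posterior means, which can be any mean-zero distribution on $[-1,1]$. The *news* is the random vector $(\mu_k)_{k\in\mathcal K}$ of posterior means. Its correlation across segments is unrestricted. Absorbing $F$ costs $\lambda I(F)$, where $\lambda>0$ and $I(F)=\int h\,dF$.

**Assumption 2.** *The function $h$ is continuous, even, and strictly convex, with $h(0)=0$. Moreover,*

$$V^*:=\max_{\mu\in[0,1]}\{\mu/2-\lambda h(\mu)\}>0.$$

The last condition is automatic if $h$ is differentiable at zero.

**Timing.** Signals and platforms are chosen simultaneously, and candidates randomize independently of each other and of the news. Voters then see the platforms and their signal realizations. Type $k$ votes for $R$ if $v_k+\mu_k>0$ and for $L$ if $v_k+\mu_k<0$. Indifferent types may randomize. The majority wins, and a fair coin settles a tied election.

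**Infomediaries.** Taking expectations over platforms, define

$$f_k(\mu)=\tfrac12\mathbb E|v_k+\mu|-\lambda h(\mu),\qquad N_k(F)=\int f_k\,dF-f_k(0).$$

Since $z^+=(z+|z|)/2$, the number $N_k(F)$ is type $k$'s gain in expressive voting utility, net of the attention cost. We allow two market structures.

- Under *competition*, $F_s$ maximizes $\sum_{k\in s}q(k)N_k(F)$.
- Under *monopoly*, $N_k(F_s)\ge0$ for all $k\in s$, and no signal that satisfies these constraints strictly attracts more attention $I$.

The monopoly condition lets indifferent voters refuse an off-path offer. Every maximizer of $I$ subject to the participation constraints satisfies it. The converse holds whenever some signal satisfies all the constraints strictly.

**Candidates.** Winning is worth one. In addition, an enacted policy $a$ gives $\varepsilon a$ to $R$ and $-\varepsilon a$ to $L$. Throughout, $0<\varepsilon<1/(2\bar a)$, so each candidate always prefers winning. If $W(a_L,a_R)$ denotes $R$'s winning probability, his payoff is

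$$U(a_L,a_R)=W(a_L,a_R)\,[1+\varepsilon(a_R-a_L)]+\varepsilon a_L,\tag{1}$$

and $L$'s payoff is $1-U$.

**Equilibrium.** An equilibrium consists of news, voting strategies, and platform distributions $(H_L,H_R)$. The platform distributions are mutual best responses, and each signal is optimal given them.

An equilibrium is *symmetric* if $(\mu_k)_k$ has the law of $(-\mu_{-k})_k$, $a_L$ has the law of $-a_R$, and $W(a_L,a_R)=1-W(-a_R,-a_L)$. Each candidate then earns $1/2$. We measure polarization by

$$D=\mathbb E|a_R-a_L|\quad\text{and}\quad M=\max\{\mathbb E|a_L|,\mathbb E|a_R|\}.$$

Note that $\mathbb E|v_k|\le D\le2M$.

### 2.2 Model discussion

The timing, the expressive voters, and the attention technology come from HLS. The substantive additions are the weight $\varepsilon$ and mixed strategies. Mixing matters because a voter who is unsure about platforms may want more than a binary recommendation. The binary-signal theorem of HLS is therefore unavailable.

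Our monopolist serves every type in a segment. This is no restriction under personalization, and under broadcast it corresponds to Assumption 2(iii) of HLS. Different types may have the same preferences, so the model allows any finite number of separate feeds.

## 3 Analysis

Assumptions 1 and 2 are maintained throughout this section.

### 3.1 Optimal signals

The first lemma replaces strict obedience with a property that survives random platforms.

**Lemma 1.** *Let $F_s$ be optimal under either market structure, and let $m\in\operatorname{supp}F_s$.*

*(i) If $\rho$ is a two-point distribution on $[-1,1]$ with mean $m$, then $f_k(m)\ge\int f_k\,d\rho$ for some $k\in s$.*

*(ii) $|m|\ge2V^*-D$.*

Part (i) holds because a refinement that benefits the whole audience also attracts more attention. Part (ii) says that a weak posterior is worth keeping only when platforms are expected to be far apart.

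### 3.2 Equilibrium policies

In a symmetric equilibrium, call a platform $\theta$ *safe* if $W(a_L,\theta)\ge1/2$ almost surely. By (1), deviating to it earns at least $\frac12+\frac\varepsilon2(\theta-\mathbb Ea_R)$. Hence

$$\mathbb Ea_R\ge\theta\quad\text{for every safe }\theta.\tag{2}$$

Only the sign of $\varepsilon$ enters this inequality.

Say that centrists are *decisive* if $q(0)>1/2$, or if news is broadcast and $v_k$ is monotone in $k$ at every platform profile. In both cases, a candidate whom centrists strictly prefer wins. Set $\tau=0$ if centrists are decisive. Otherwise set

$$\tau=\max_k\Big\{\max_a u(a,k)-u(0,k)\Big\}.$$

**Lemma 2.** *Suppose that in an equilibrium $|\mu_k|\ge g>0$ almost surely for all $k$. Then $M\ge g-\tau$. If the equilibrium is symmetric, then $\mathbb Ea_R\ge g/2$, and hence $D\ge g$.*

The two lemmas give the bounds in our main result.

**Theorem 1.** *For every $\varepsilon\in(0,1/(2\bar a))$, every segmentation, and either market structure:*

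*(i) a symmetric equilibrium with conditionally independent signals exists;*

*(ii) every symmetric equilibrium satisfies $D\ge V^*$;*

*(iii) every equilibrium satisfies $M\ge(2V^*-\tau)/3$.*

In the baseline model of HLS, the bound in (iii) exceeds $V^*/3$. To see this, note that they assume some signal strictly satisfies both extreme types' constraints when $v_{\pm1}=\pm2t(1)$. Averaging the two constraints gives

$$\int\Big[\tfrac12\max\{|\mu|,2t(1)\}-t(1)-\lambda h(\mu)\Big]dF>0,$$

so $\tau\le t(1)<V^*$. Their convergent equilibrium is therefore not the limit of any equilibria, symmetric or otherwise, as $\varepsilon\to0$.

### 3.3 Welfare

Suppose that centrists form a majority. Their utility is $-|a_R|+\omega/2$ if $R$ wins and $-|a_L|-\omega/2$ if $L$ wins. Their *welfare* is its expectation minus the attention cost. Without news, $(0,0)$ is an equilibrium and their welfare is zero. If platforms stayed there, news could raise it to $V^*$.

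**Theorem 2.** *Suppose that $q(0)>1/2$, $\{0\}\in\mathcal S$, and $u(a,0)=-|a|$.*

*(i) Under either market structure, every equilibrium gives centrists welfare at most zero and satisfies $D\ge2V^*$.*

*(ii) Both bounds are sharp over the costs allowed by Assumption 2. For each small $\eta>0$, there is such a cost for which, with $K=0$, competition, and any sufficiently small $\varepsilon$, some symmetric equilibrium has $D\le2V^*/(1-\eta)$ and welfare at least $-\eta V^*/(1-\eta)$.*

**Proof sketch.** Call a candidate's platform moderate if its distance from the median is less than the weakest endorsement he can receive. A moderate is deterred from moving outward only by near-ties with immoderate opponents. Those same near-ties tempt the opponents inward. Comparing the two incentives shows that the candidates' probabilities of being moderate sum to at most one. This is enough extremism to cancel the value of the news.

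### 3.4 Equilibrium selection

By the *HLS environment* we mean the following.

- There are three types, with distance utility and $t(1)>0$.
- A monopolist supplies broadcast news or conditionally independent personalized news.
- The function $h$ is twice differentiable on $(-1,1)$.
- At every pure profile $(-a,a)$ with $a\ge0$, some signal strictly satisfies all participation constraints, full revelation violates all of them, and a broadcaster strictly prefers to serve everyone.
- The optimal posteriors at these profiles lie in $(-1,1)$.

We use the following results of HLS (Theorems 1–3). At $(-a,a)$, type $k$'s optimal signal is unique and binary, with posteriors $\mu_L(a,k)<0<\mu_R(a,k)$. It is strictly obeyed:

$$v_k+\mu_L(a,k)<0<v_k+\mu_R(a,k).$$

Centrists' signal is symmetric. When $\varepsilon=0$, the symmetric pure equilibrium policies form the interval $[0,\xi]$, where

$$\xi=\begin{cases}\mu_R(t(1),0)&\text{if centrists are decisive},\\ \min_k\{t(k)+\mu_R(t(1),k)\}&\text{otherwise}.\end{cases}$$

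Since $v_1=2\min\{a,t(1)\}$, optimal signals do not vary with $a$ once $a\ge t(1)$. Centrists' personalized signal does not vary with $a$ at all.

**Theorem 3.** *Consider the HLS environment.*

*(i) If $\varepsilon_n\to0$ and $R$'s platforms in a sequence of symmetric equilibria converge in distribution to a constant $a\ge0$, then $a=\xi$.*

*(ii) If centrists are decisive and $h''$ is continuous and positive on $(-1,1)$, such a sequence exists.*

Thus the comparative statics that HLS derive for $\xi$ describe the only profile in their interval that can survive a small policy motive.

**Example 1.** Let $h(\mu)=\mu^2$, with the parameter restrictions of HLS's Example 1. Then $V^*=1/(16\lambda)$. Under broadcast, the equilibria of Theorem 3(ii) have $D\to\big(1+\sqrt{1-16\lambda t(1)}\big)/(2\lambda)$. Both the lower bound and this limit rise as attention becomes cheaper. ◇

## 4 Extensions

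**A continuum of states.** Let $\omega$ have any symmetric, nondegenerate distribution $G$ on $[-1,1]$. Each type chooses her own signal and pays $\lambda$ times its mutual information with $\omega$, as in the standard rational inattention model. Define

$$T=\lambda\log\Big(2-\mathbb E\big[1/\cosh(\omega/2\lambda)\big]\Big)>0.$$

**Theorem 4.** *Maintain Assumption 1.*

*(i) Suppose that all voters observe $\omega$, utility is distance utility, and $G$ has a density of at least $c_0>0$ on $[-1,1]$. If $\varepsilon<c_0/\bar a$, then $(0,0)$ is the unique equilibrium platform profile.*

*(ii) For every $\lambda>0$ and every $\varepsilon\in(0,1/(2\bar a))$, a symmetric equilibrium exists. Every symmetric equilibrium has $D\ge2T/3$, and every equilibrium has $M\ge(2T-\tau)/5$.*

A small policy motive alone gives exact convergence. An attention cost alone is compatible with convergence. Together they exclude it from every symmetric equilibrium.

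**Shocks, risk aversion, and several issues.** The next result changes the baseline model in three separate ways.

**Proposition 1.** *The following hold in every symmetric equilibrium of the modified model.*

*(i) Add to every $v_k$ a common shock $\zeta$ that is symmetric, independent of everything else, seen only at the voting stage, and bounded by $\sigma$. Then $D\ge V^*-\sigma$.*

*(ii) Let policy $a$ give $\varepsilon w(a)$ to $R$ and $\varepsilon w(-a)$ to $L$, where $w$ is concave with slopes in $[c_1,1]$ and $c_1>0$. Then $M\ge c_1V^*/(1+c_1)$.*

*(iii) Let $\mathcal A$ be the ball of radius $\bar a$ about the origin in $\mathbb R^n$. Let voters have quadratic loss, scaled to be 1-Lipschitz, with bliss points $t(-k)=-t(k)$. Let candidates care about the first coordinate. Then $D\ge V^*$.*

## 5 Related literature

**Policy motivation.** Wittman (1983) and Calvert (1985) show that policy motivation and electoral uncertainty together produce divergence. Calvert also shows that small departures from the classical assumptions have small effects. We do not contradict his results, which take voters' responsiveness as given. Here responsiveness is an equilibrium object, and it disappears near convergence. Kline (2026) finds a different fragility: slight disagreement between candidates' beliefs permits large policy gaps. Our players share a common prior, and we give lower bounds that hold across equilibria.

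**Attention and elections.** HLS is the closest work. We take from it the model, the idea of strict obedience, and the pairing of opposite voter types used in Lemma 2. Vaeth (2024) shows that flexible learning about one's own position polarizes voters, that voter and party polarization reinforce each other, and that cheaper information can increase both and reduce welfare. Chan and Suen (2008) and Yuksel (2022) also link voter learning to the divergence of policy-motivated parties. In Hu and Li (2019) and Matějka and Tabellini (2021), voters attend to the platforms themselves. What we add is a bound that is uniform in the policy weight and covers mixed equilibria, together with the welfare inequality and the selection result.

**Learning before trading.** Our mechanism is related to the hold-up problem of Diamond (1971), and its self-defeating structure recalls Grossman and Stiglitz (1980). Ravid, Roesler, and Szentes (2022) study a buyer who learns flexibly before seeing a monopolist's price. Albrecht and Whitmeyer (2023) and Biglaiser, Gu, and Li (2023) study duopoly versions. The example in Theorem 2(ii) borrows from this literature the device of randomizing offers so that the learner is indifferent among signals. The construction in Theorem 3(ii) adapts the undercutting equilibria of Shilony (1977) and Moscarini and Ottaviani (2001).

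## 6 Concluding remarks

In the environments studied here, personalization and market structure can change the amount of polarization, but they cannot remove it. The source of the lower bound is that news is tailored to expected platforms and does not adjust when a candidate deviates. Our results do not apply when news is redesigned after platforms are announced.

Three questions remain open. We have no bound for asymmetric equilibria when $\tau\ge2V^*$. We have not shown that the limit in Theorem 3 is attained when centrists are not decisive. Finally, Theorem 3 does not exclude limits in which platforms remain random, and we have not characterized those limits.

## A Proofs

### A.1 Proofs for Sections 3.1 and 3.2

**Proof of Lemma 1.**

*Part (i).* Let $\rho$ have support $\{x,y\}$ with $x<m<y$, and suppose that the inequality fails for every $k\in s$. By continuity, there is a neighborhood $O\subset(x,y)$ of $m$ on which every $f_k$, $k\in s$, lies strictly below its chord from $x$ to $y$. We have $F_s(O)>0$.

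Replace each $m'\in O$ by the lottery on $\{x,y\}$ with mean $m'$. This preserves the mean and strictly raises both $I$ and every $N_k$, $k\in s$. That contradicts optimality under either market structure.

*Part (ii).* Let $\mu^*$ attain $V^*$. If $|m|\ge\mu^*$, then $|m|\ge2V^*$. Otherwise let $\rho$ be the lottery on $\pm\mu^*$ with mean $m$, and put

$$\psi(v)=\int|v+\mu|\,d\rho(\mu)-|v+m|.$$

Jensen's inequality gives $\psi\ge0$. On $[-\mu^*,\mu^*]$ the integral is affine in $v$, so $\psi$ is concave there. Since $\psi(0)=\mu^*-|m|$, every real $v$ satisfies

$$\psi(v)\ge(\mu^*-|m|)(1-|v|/\mu^*)\ge\mu^*-|m|-|v|.$$

For the type $k$ given by part (i),

$$0\ge\tfrac12\mathbb E\psi(v_k)-\lambda h(\mu^*)+\lambda h(m)\ge V^*-\tfrac12(|m|+D).\qquad\blacksquare$$

**Proof of Lemma 2.** Let $\operatorname{maj}(C)\in\{0,\frac12,1\}$ be $R$'s winning probability when exactly the types in $C$ vote for him. Write $C^\dagger=\{-k:k\notin C\}$. The function $\operatorname{maj}$ is monotone, and $\operatorname{maj}(C)+\operatorname{maj}(C^\dagger)=1$.

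*Step 1. In a symmetric equilibrium, for all but countably many $\theta\ge0$, we have $W(y,\theta)\ge1/2$ for $H_L$-almost every $y$ with $|y|>\theta$.*

Each $u(\cdot,k)$ takes any value at most twice, and the random variable $u(a_L,k)-\mu_k$ has at most countably many atoms. So outside a countable set of $\theta$, almost surely no type is indifferent at $(a_L,\theta)$.

If $|y|>\theta$, then at $(y,\theta)$ symmetry and concavity give

$$v_k+v_{-k}=u(\theta,k)+u(-\theta,k)-u(y,k)-u(-y,k)\ge0.$$

Let $C$ be the set of $R$'s voters under the news $(\mu_k)_k$, and $C'$ the set under $(-\mu_{-k})_k$. If $k\notin C$, then $v_{-k}-\mu_k>v_{-k}+v_k\ge0$, so $-k\in C'$. Thus $C^\dagger\subseteq C'$ and $\operatorname{maj}(C)+\operatorname{maj}(C')\ge1$. The two news vectors have the same law, which proves the claim.

*Step 2. The symmetric bound.* Take $\theta<g/2$ as in Step 1. If $|y|\le\theta$, then $|v_k|\le2\theta<g$, so every type follows the sign of her posterior. By symmetry, $W(y,\theta)=1/2$. Hence $\theta$ is safe. Letting $\theta\uparrow g/2$ in (2) gives $\mathbb Ea_R\ge g/2$, and so $D\ge\mathbb E(a_R-a_L)\ge g$.

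*Step 3. The general bound.* Suppose that $0\le\theta<g-\tau$. Let $p$ be $R$'s winning probability when every type follows the sign of her posterior.

If centrists are not decisive, then $v_k\ge-\theta-\tau>-g$ at $(y,\theta)$ for all $y$ and $k$. If they are decisive, the same holds for $k=0$. Either way $W(y,\theta)\ge p$ for all $y$. Likewise $W(-\theta,x)\le p$ for all $x$. Since neither candidate gains by deviating,

$$p(1+\varepsilon\theta)+(1-p)\varepsilon\mathbb Ea_L\ \le\ \mathbb EU\ \le\ p(1+\varepsilon\mathbb Ea_R)-(1-p)\varepsilon\theta.$$

Therefore $\theta\le p\,\mathbb Ea_R-(1-p)\mathbb Ea_L\le M$. ∎

**Proof of Theorem 1.** Put $g=2V^*-D$. Lemmas 1 and 2 give $M\ge g-\tau$ in every equilibrium and $D\ge g$ in every symmetric one. Both inequalities are trivial if $g\le0$. Together with $D\le2M$, they prove (ii) and (iii).

For (i), we follow the endogenous tie-breaking method of Simon and Zame (1990).

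*Step 1. Smoothed games.* Under conditional independence, the law of the news is

$$\tfrac12\sum_{\omega=\pm1}\ \bigotimes_{s\in\mathcal S}(1+\omega\mu_s)F_s(d\mu_s),$$

which is weakly continuous in $(F_s)_s$. In game $n$, let each type independently vote for $R$ with probability $\frac12+n(v_k+\mu_k)$, truncated to $[0,1]$. The winning probability $W_n$ is then jointly continuous in platforms and signals.

Consider pairs $(H_R,(F_s)_s)$ in which $F_{-s}$ is the reflection of $F_s$, and let $H_L$ be the reflection of $H_R$. These pairs form a compact convex set.

Each segment's set of optimal signals is nonempty and convex and has a closed graph in $H_R$. Under monopoly, closedness holds because weak constraints survive limits and strict constraints survive small perturbations. Reflection maps the optimal set of $s$ onto that of $-s$. If $s=-s$, averaging a solution with its reflection gives a symmetric solution.

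The Kakutani–Fan–Glicksberg theorem now yields a fixed point $(H_R^n,(F_s^n)_s)$ at which signals are optimal and no platform earns $R$ more than $1/2$.

*Step 2. The limit.* Pass to a subsequence along which the fixed points and the measures $W_n\,d(H_L^n\otimes H_R^n)$ converge weakly. The limit signals are optimal given the limit $(H_L,H_R)$. The limit measure has the form $\widetilde W\,d(H_L\otimes H_R)$.

Under the limit news, let $W^-$ and $W^+$ be $R$'s winning probabilities when all indifferent types vote for $L$ and for $R$, respectively. If $\mathbf a_n\to\mathbf a$, Skorokhod's representation and Fatou's lemma give

$$W^-(\mathbf a)\le\liminf W_n(\mathbf a_n)\le\limsup W_n(\mathbf a_n)\le W^+(\mathbf a).$$

Applying the same two tools to the platforms has two consequences. First, $W^-\le\widetilde W\le W^+$ almost everywhere. Second, under $W^-$ every platform earns at most $1/2$ against $H_L$.

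By truncating and symmetrizing, choose a version of $\widetilde W$ that lies in $[W^-,W^+]$ and is symmetric everywhere. Integrate $R$'s no-deviation inequalities in game $n$ against $\varphi\,dH_R^n$, for continuous $\varphi\ge0$, and pass to the limit. This shows that the set $B$ of platforms earning more than $1/2$ under $\widetilde W$ is $H_R$-null.

Define $W=W^-$ on $\{a_R\in B,\,-a_L\notin B\}$, $W=W^+$ on $\{a_R\notin B,\,-a_L\in B\}$, and $W=\widetilde W$ elsewhere. Then $W$ is symmetric and no platform earns more than $1/2$.

Finally, any value in $[W^-(\mathbf a),W^+(\mathbf a)]$ arises when indifferent types independently vote for $R$ with a suitable probability $r(\mathbf a)$. So $W$ is generated by optimal voting. ∎

### A.2 Proofs for Section 3.3

**Proof of Theorem 2(i).** Write $F$ for centrists' signal and $f=f_0$. Let $x_i=|a_i|$ and $X=\mathbb E(x_L+x_R)$. Then $v_0=x_L-x_R$, and welfare equals $\int f\,dF-X/2$.

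Let $\ell^*$ be the affine function that agrees with $f$ at $\pm\mu^*$. Since $|v+\mu^*|+|v-\mu^*|\ge2\mu^*$, we have $\ell^*(0)\ge V^*$.

*Step 1. The case $0\in\operatorname{supp}F$.* By Lemma 1(i), $f(0)$ lies weakly above every chord of $f$ across zero. So $f$ has an affine majorant touching it at zero. It follows that $\int f\,dF\le f(0)$ and $V^*\le f(0)$. Both claims follow from $f(0)=\frac12\mathbb E|v_0|\le D/2\le X/2$.

From now on, let $-m_L<0<m_R$ be the points of $\operatorname{supp}F$ closest to zero on either side. Define $\alpha_i=\Pr(x_i<m_i)$.

*Step 2. Candidates stay on their own sides.* Platform $0$ wins with positive probability against anything, and weakly more often than any other platform. By (1), it is strictly better for $R$ than any negative platform. The same reasoning applies to $L$. So $a_L\le0\le a_R$ almost surely, $X=D$, and both candidates win with positive probability in equilibrium.

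*Step 3. We have $\alpha_L+\alpha_R\le1$.* Put $w=W(-x_L,x_R)$ and $c=1+\varepsilon(x_L+x_R)\ge1$. Up to terms that they do not control, $R$ maximizes $\mathbb E[wc]$ and $L$ maximizes $\mathbb E[(1-w)c]$.

For small $s>0$, let $s'=s+s^2<m_L$, and define

$$w_1=W(-x_L,x_R+s)\ \text{ on }\ E_1=\{x_R<m_R-s\},$$

$$w_2=W(-x_L+s',x_R)\ \text{ on }\ E_2=\{x_L\ge m_L\}.$$

Under any tie-breaking, a strict increase in $x_R-x_L$ weakly lowers $W$. Hence $w\ge w_j$ on $E_j$, and $w_1\ge w_2$ on $E_1\cap E_2$. On $E_1\setminus E_2$, both $x_R-x_L$ and $x_R+s-x_L$ lie in $(-m_L,m_R)$, so $w_1=w$. Therefore the numbers

$$Q_j=\mathbb E[\mathbf 1_{E_j}c(w-w_j)]$$

satisfy $0\le Q_1\le Q_2$.

Candidate $R$ cannot gain by adding $s$ to $x_R$ on $E_1$. Candidate $L$ cannot gain by subtracting $s'$ from $x_L$ on $E_2$. Thus

$$\varepsilon s\,\mathbb E[\mathbf 1_{E_1}w_1]\le Q_1\le Q_2\le\varepsilon s'\,\mathbb E[\mathbf 1_{E_2}(1-w_2)].\tag{3}$$

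In particular, $\mathbb E[\mathbf 1_{E_j}(w-w_j)]\le Q_j\to0$ as $s\to0$.

Let $A_i=\Pr(i\text{ wins},\,x_i<m_i)$ and $B_i=\Pr(i\text{ wins},\,x_i\ge m_i)$. Dividing (3) by $\varepsilon s$ and letting $s\to0$ gives $A_R\le B_L$. Exchanging the candidates gives $A_L\le B_R$. So $A_LA_R\le B_LB_R$, which is equivalent to

$$\frac{A_L}{A_L+B_L}+\frac{A_R}{A_R+B_R}\le1.$$

Candidate $i$'s winning probability is nonincreasing in $x_i$, so $\alpha_i\le A_i/(A_i+B_i)$. This proves the claim.

*Step 4. Chords across the gap are low.* Take any $n_i\in(0,m_i]$. Pointwise,

$$|v_0+n_R|\le x_L+|n_R-x_R|\le x_L+x_R+n_R\big(2\cdot\mathbf 1\{x_R<n_R\}-1\big).$$

Hence $f(n_R)\le X/2+n_R(\alpha_R-\frac12)$. Similarly, $f(-n_L)\le X/2+n_L(\alpha_L-\frac12)$. By Step 3,

$$\frac{n_Lf(n_R)+n_Rf(-n_L)}{n_L+n_R}\le\frac X2+\frac{n_Ln_R}{n_L+n_R}(\alpha_L+\alpha_R-1)\le\frac X2.\tag{4}$$

*Step 5. Conclusion.* Let $\ell$ be the affine function that agrees with $f$ at $-m_L$ and $m_R$. For $y>m_R$, apply Lemma 1(i) to the split of $m_R$ into $-m_L$ and $y$. This gives $f(y)\le\ell(y)$. The same holds for $y<-m_L$. So $\int f\,dF\le\ell(0)\le X/2$ by (4), and welfare is at most zero.

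Now take $n_i=\min\{m_i,\mu^*\}$. We have $f\ge\ell^*$ at $n_R$ and at $-n_L$, either by Lemma 1(i) or by the definition of $\ell^*$. Then (4) gives $V^*\le\ell^*(0)\le X/2=D/2$. ∎

**Proof of Theorem 2(ii).** Let $x=a_R$ and $x'=-a_L$ be independent draws from

$$H=(1-\eta)\delta_0+\eta\,\mathrm{Unif}[0,1].$$

Put $v=x'-x$, and define $\lambda h(\mu)=\frac12(\mathbb E|v+\mu|-\mathbb E|v|)$. Since $v$ is symmetric with support $[-1,1]$, the function $h$ is even and strictly convex. It has a kink at zero, which Assumption 2 allows.

The function $f_0$ is constant, so every signal is optimal. Also $V^*=\frac12\mathbb E|v|\ge\frac12\eta(1-\eta)$, while $D=\eta$ and welfare is $V^*-D/2$. These values satisfy the stated inequalities. It remains to find a signal against which $H$ is a best response.

For $J\in C[0,1]$, let $\tilde J$ be its odd extension, with $\tilde J(0)=0$. Consider the equation

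$$(1-\eta)(1+\varepsilon x)J(x)+\eta\int_{x-1}^{x}\tilde J(z)\,[1+\varepsilon(2x-z)]\,dz=\frac\varepsilon2\Big(x-\frac\eta2\Big),\quad x\in[0,1].\tag{5}$$

For $\eta\le1/5$ and $\varepsilon\le1/4$, solving for $J(x)$ defines a contraction with modulus at most $\eta(1+2\varepsilon)/(1-\eta)\le3/8$. Its fixed point satisfies $\|J\|_\infty\le\varepsilon$. Define

$$\Phi(x)=\int\Big\{\frac\varepsilon2(x-x')-\tilde J(x-x')[1+\varepsilon(x+x')]\Big\}dH(x').$$

Equation (5) says that $\Phi=0$ on $(0,1]$ and $\Phi(0)=(1-\eta)J(0)$. The integrand is antisymmetric in $(x,x')$, so $\int\Phi\,dH=0$. Hence $J(0)=0$ and $\Phi\equiv0$.

Equation (5) also shows that $J$ is continuously differentiable, with

$$(1-\eta)(1+\varepsilon x)J'(x)=\varepsilon/2+O(\varepsilon^2+\varepsilon\eta),$$

where the implied constant is absolute. So $J'>0$ when $\varepsilon$ and $\eta$ are small.

Let $F$ have density $J'(|\mu|)$ on $(-1,1)$ and atoms of size $\frac12-J(1)$ at $\pm1$. Let indifferent voters follow the sign of their posterior. Then $W(-x',x)=\frac12-\tilde J(x-x')$, so every $x\in[0,1]$ earns $\frac12+\Phi(x)=\frac12$. A platform $x>1$ loses to $x'=0$ and earns at most $2\eta<\frac12$. A negative platform earns no more than its reflection. Thus $H$ is a best response. ∎

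### A.3 Proofs for Section 3.4

**Lemma 3.** *In the HLS environment, let symmetric platform distributions converge weakly to the point $(-a,a)$, $a\ge0$. Let $F^n$ be corresponding optimal signals for a segment. Then $F^n$ converges weakly to the HLS signal at $(-a,a)$. Moreover, $\operatorname{supp}F^n$ eventually lies in any given neighborhood of that signal's two posteriors.*

*Proof.* It suffices to argue along subsequences. Some fixed signal satisfies all constraints with slack bounded away from zero for large $n$. So there are bounded Lagrange multipliers $\gamma^n_k\ge0$ such that $F^n$ maximizes $\int\mathcal L^n\,dF$ over mean-zero $F$, where

$$\mathcal L^n(\mu)=h(\mu)+\sum_{k\in s}\gamma_k^n\,[f_k^n(\mu)-f_k^n(0)].$$

By concavification (Kamenica and Gentzkow, 2011), $\mathcal L^n$ has an affine majorant $\ell^n$ that touches it on $\operatorname{supp}F^n$. Complementary slackness gives $\ell^n(0)=I(F^n)$. Under broadcast, symmetry lets us take $\gamma^n_1=\gamma^n_{-1}$ and $\ell^n$ constant.

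The slopes of $\ell^n$ are bounded because $\ell^n(0)$ and $\mathcal L^n$ are bounded. Pass to limits $F,\gamma,\mathcal L,\ell$. The convergence of $\mathcal L^n$ and $\ell^n$ is uniform. The signal $F$ is optimal at $(-a,a)$, and hence nondegenerate. The contact set $C=\{\mathcal L=\ell\}$ contains $\operatorname{supp}F$ and all limit points of the supports of $F^n$. We have

$$\mathcal L(\mu)=\tfrac12\sum_k\gamma_k\big(|v_k+\mu|-|v_k|\big)-\beta h(\mu),\qquad\beta=\lambda\sum_k\gamma_k-1.$$

Strict feasibility implies $|v_k|<1$. If $\beta\le0$, then $\mathcal L$ is convex and not affine, so $C\subseteq\{-1,1\}$. Then $F$ would be full revelation, which is infeasible. Hence $\beta>0$.

Under personalization, or when $a=0$, $\mathcal L$ is strictly concave on each side of a single kink. So $|C|\le2$.

Under broadcast with $a>0$, we have $N_0(F)>N_1(F)\ge0$, so $\gamma_0=0$. On $[-v_1,v_1]$ we then have $\mathcal L=-\beta h\le0<I(F)=\ell$. On each side of this interval $\mathcal L$ is strictly concave, so again $|C|\le2$.

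Thus $C=\operatorname{supp}F$ and $F$ is binary. By the uniqueness result of HLS, $F$ is their signal. ∎

**Proof of Theorem 3(i).** By Lemma 3, for large $n$ all of type $k$'s posteriors are close to $\mu_L(a,k)$ or $\mu_R(a,k)$. Also, since $\varepsilon_n\to0$, no fixed deviation can win with a probability whose lower limit exceeds $1/2$.

*Centrists are decisive.* Every $\theta\in[0,\mu_R(a,0))$ is eventually safe, so (2) gives $a\ge\mu_R(a,0)$. If the inequality were strict, deviating to $0$ would win with probability tending to one. Hence $a=\mu_R(a,0)$.

Under personalization, this number is $\xi$. Under broadcast, strict obedience gives $a=\mu_R(a,0)>2\min\{a,t(1)\}$. This forces $a>t(1)$, and again $a=\xi$.

*Centrists are not decisive.* Now news is personalized and $q(0)\le1/2$. Let $t_\theta(k)$ be the projection of $t(k)$ onto $[-\theta,\theta]$.

Suppose that $a<\xi$. Then $\mu_R(a,k)>a-t_a(k)$ for every $k$. If $a\ge t(1)$ or $k=0$, this follows from the formula for $\xi$. If $a<t(1)$ and $k=\pm1$, it follows from $\mu_R(a,1)>0$ and $\mu_R(a,-1)>2a$.

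By continuity, $\mu_R(a,k)>\theta-t_\theta(k)$ for all $\theta$ slightly above $a$. Choose such a $\theta$ outside the countable exceptional sets, one for each $n$, in Step 1 of the proof of Lemma 2. Against $|y|\le\theta$ we have $-v_k\le\theta-t_\theta(k)$. So for large $n$ every type with a positive posterior votes for $R$, and $W(y,\theta)\ge1/2$ by symmetry. Step 1 covers $|y|>\theta$. Thus $\theta$ is eventually safe, which contradicts (2).

Suppose instead that $a>\xi$, and let $k$ attain the minimum defining $\xi$. If $k=\pm1$, then $\xi>t(1)$, by positivity of $\mu_R$ or by strict obedience. In all cases, therefore, $|t(k)|<a$ and $a-t(k)>\mu_R(a,k)$.

Let $L$ deviate to $t(k)$. Against $a$, type $k$ strictly prefers $L$ at both posteriors. For any type $j$, concavity gives $u(t(k),j)\ge\min\{u(-a,j),u(a,j)\}$. By strict obedience, she still strictly prefers $L$ at her negative posterior. These strict preferences persist along the sequence with probability tending to one.

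In the limit every pattern of signs has positive probability, because posteriors are interior and signals are conditionally independent. Since $q(0)\le1/2$, type $k$'s switch raises $L$'s winning probability under some pattern. The deviation's winning probability therefore has a lower limit above $1/2$, a contradiction. ∎

**Proof of Theorem 3(ii).**

*Step 1. Platforms given a binary signal.* Let centrists' posteriors be $\pm\theta$, and let indifferent voters follow the sign of their posterior. With $x=|a_R|$ and $x'=|a_L|$, each candidate wins with probability $1/2$ if $|x-x'|\le\theta$. Otherwise the more moderate candidate wins. Define a distribution function on $[0,2\theta]$ by

$$H_\theta(x)=\begin{cases}1-\sqrt{\dfrac{1+\varepsilon\theta}{1+\varepsilon(2x+\theta)}}&\text{if }0\le x<\theta,\\[3mm] 2-\sqrt{\dfrac{1+3\varepsilon\theta}{1+\varepsilon(2x-\theta)}}&\text{if }\theta\le x\le2\theta.\end{cases}$$

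It has an atom of size $1-O(\varepsilon)$ at $\theta$ and a density of order $\varepsilon$ elsewhere. Against it, platform $x\ge0$ earns $\frac12+\frac12\Psi(x)$, where

$$\Psi(x)=\int\Big\{\varepsilon(x-x')+[1+\varepsilon(x+x')]\big(\mathbf 1\{x'>x+\theta\}-\mathbf 1\{x'<x-\theta\}\big)\Big\}dH_\theta(x').$$

The function $\Psi$ is continuous on $[0,2\theta]$. Its derivative is

$$\varepsilon[2-H_\theta(x+\theta)]-[1+\varepsilon(2x+\theta)]H_\theta'(x+\theta)\quad\text{on }(0,\theta),$$

$$\varepsilon[1-H_\theta(x-\theta)]-[1+\varepsilon(2x-\theta)]H_\theta'(x-\theta)\quad\text{on }(\theta,2\theta).$$

Both expressions vanish, so $\Psi$ is constant on $[0,2\theta]$. By antisymmetry of the integrand, the constant is zero. A platform above $2\theta$ loses to the atom and earns $O(\varepsilon)$. A negative platform earns no more than its reflection. So for small $\varepsilon$, $H_\theta$ and its reflection are mutual best responses.

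*Step 2. The signal given the platforms.* Fix a small $\delta>0$ and let $\Theta=[\xi-\delta,\xi+\delta]\subset(0,1)$. Under broadcast, strict obedience lets us require $\xi-\delta>2t(1)$. At every $(-\theta,\theta)$ with $\theta\in\Theta$, the HLS signal for centrists' segment is $\pm\xi$.

Apply Lemma 3 and its proof along arbitrary sequences with $\varepsilon\to0$ and $\theta\in\Theta$. For small $\varepsilon$, uniformly in $\theta$, the optimal signals against $H_\theta$ are supported in $\Theta\cup(-\Theta)$. The multipliers are bounded, and $\beta$ is bounded away from zero.

For each $k$ in centrists' segment, $v_k$ has a single atom, at $2t(k)$, and a density of order $\varepsilon$ elsewhere. The distributional second derivative of $\frac12\mathbb E|v_k+\mu|$ is the law of $-v_k$. So on $\pm\Theta$ the Lagrangian has second derivative $O(\varepsilon)-\beta h''<0$. An optimal signal therefore has at most one posterior in each of the two intervals.

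Symmetrizing gives an optimal signal $\pm m(\theta)$ with $m(\theta)\in\Theta$. The number $h(m(\theta))$ is the value of the monopolist's problem. By strict feasibility and the maximum theorem, it is continuous in $\theta$. Hence $m:\Theta\to\Theta$ is continuous and has a fixed point.

Give any other segments optimal signals that mirror each other. These do not affect the winner. By Step 1, we have a symmetric equilibrium. Letting $\delta\to0$, with $\varepsilon\to0$ sufficiently fast, completes the proof. ∎

### A.4 Proofs for Section 4

**Proof of Theorem 4(i).** Centrists are decisive, so

$$W(y,0)=G(|y|)\ge\tfrac12+c_0|y|/\bar a.$$

Since $1-\varepsilon y>\frac12$, equation (1) gives

$$U(y,0)\ge\tfrac12+\tfrac12(c_0/\bar a-\varepsilon)|y|.$$

Thus the median guarantees either candidate $1/2$, and strictly more against any other platform. The game is constant-sum, so the claim follows. ∎

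**Proof of Theorem 4(ii).** Fix a type and write $v=v_k$. Reducing a signal to its posterior mean preserves its value and does not raise its cost. We therefore describe signals by kernels $\Pi(dm\mid\omega)$ with $\mathbb E[\omega\mid m]=m$.

*Step 1. Optimality conditions.* The conditions are those of Matějka and McKay (2015) and Caplin, Dean, and Leahy (2019). We derive them because our action set is infinite.

A *plan* assigns a vote $\phi(v)\in[-1,1]$ to each realization of $v$. Its payoff in state $\omega$ is $y(\omega)=\frac12\mathbb E_v[\phi(v)(v+\omega)]$. This is affine in $\omega$, with $|y'|\le1/2$ and $|y(0)|\le D/2$. At posterior mean $m$, the plan $\operatorname{sgn}(v+m)$ is optimal. Denote its payoff by $y_m$.

For a distribution $Q$ over plans, put $Z_Q(\omega)=\int e^{y(\omega)/\lambda}dQ$. Drawing a plan with density $e^{y(\omega)/\lambda}/Z_Q(\omega)$ relative to $Q$ yields a net payoff of at least $\lambda\mathbb E\log Z_Q$. This is because mutual information is at most the expected relative entropy with respect to $Q$.

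Conversely, take a signal with marginal $F$ and put $Z=\int e^{y_m/\lambda}dF(m)$. By Gibbs' inequality, its net payoff is at most $\lambda\mathbb E\log Z$. Equality holds only if, almost surely,

$$\Pi(dm\mid\omega)=\frac{e^{y_m(\omega)/\lambda}}{Z(\omega)}F(dm).\tag{6}$$

An optimal signal therefore satisfies (6), and its $Z$ maximizes $\mathbb E\log Z_Q$. Differentiating toward the constant plans $\phi=\pm1$ gives

$$\mathbb E\big[e^{\pm(\omega+\mathbb Ev)/2\lambda}/Z(\omega)\big]\le1.\tag{7}$$

*Step 2. The gap.* Put $z=\omega/2\lambda$, $d=D/2\lambda$, and $\kappa=1-\mathbb E[1/\cosh z]$. From (7), $\mathbb E[\cosh z/Z]\le e^d$.

The bounds on $y$ give $Z(\omega)+Z(-\omega)\le2e^d\cosh z$. Hence

$$\tfrac12\big[1/Z(\omega)+1/Z(-\omega)\big]\ge e^{-d}/\cosh z.$$

Since $G$ is symmetric,

$$\mathbb E[1/Z]=\mathbb E[\cosh z/Z]-\mathbb E[(\cosh z-1)/Z]\le e^d-e^{-d}\kappa.$$

By (6), for $F$-almost every $m$ the posterior has density $e^{y_m/\lambda}/Z$ relative to $G$. Jensen's inequality then gives

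$$\mathbb E[1/Z]=\mathbb E\big[e^{-y_m(\omega)/\lambda}\,\big|\,m\big]\ge e^{-y_m(m)/\lambda}\ge e^{-d-|m|/2\lambda}.$$

The last two displays imply $e^{2d+|m|/2\lambda}\ge1+\kappa$, that is, $|m|\ge2T-2D$.

The proof of Lemma 2 did not use the binary state. It now gives $D\ge2T-2D$ in symmetric equilibria and $M\ge2T-4M-\tau$ in all equilibria. These are the stated bounds.

*Step 3. Existence.* By Step 1, any signal is weakly improved by a kernel of the form (6). Such a kernel is $(1/\lambda)$-Lipschitz in $\omega$ in the total variation norm, and remains so after reduction to posterior means. We may therefore restrict attention to $(1/\lambda)$-Lipschitz kernels with $\mathbb E[\omega\mid m]=m$.

These kernels form a convex set. By the Arzelà–Ascoli theorem, it is compact under weak convergence uniform in $\omega$. On this set, the law of conditionally independent news is continuous, and mutual information is convex and lower semicontinuous. Since the cost does not depend on platforms, the optimal signals form a nonempty convex set with a closed graph in $H_R$. The proof of Theorem 1(i) now applies with these kernels in place of the distributions $F_s$. ∎

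**Proof of Proposition 1.**

*Part (i).* We have $\mathbb E|v_k+\zeta|\le D+\sigma$, so the proof of Lemma 1 gives $|\mu_k|\ge2V^*-D-\sigma$. The vector $(\mu_k+\zeta)_k$ is symmetric, and its entries are at least $2V^*-D-2\sigma$ in absolute value. Applying Lemma 2 to it gives $D\ge2V^*-D-2\sigma$.

*Part (ii).* The enacted policy is symmetrically distributed, so $R$'s equilibrium payoff is at most $\frac12+\varepsilon w(0)$. A safe $\theta\ge0$ earns at least $\frac12+\frac\varepsilon2[w(\theta)+\mathbb Ew(a_L)]$. Hence

$$c_1\theta\le w(\theta)-w(0)\le\mathbb E[w(0)-w(a_L)]\le M.$$

If $M\ge V^*$, there is nothing to prove. Otherwise, Lemma 1 and the proof of Lemma 2 provide safe platforms arbitrarily close to $V^*-M$. So $M\ge c_1(V^*-M)$.

*Part (iii).* Lemma 1 uses only $\mathbb E|v_k|\le D$. Let $R$ deviate to $(\theta,0,\dots,0)$. Against $y$, the sum $v_k+v_{-k}$ is a positive multiple of $|y|^2-\theta^2$. Steps 1 and 2 of the proof of Lemma 2 therefore apply, with (2) read for the first coordinate. They give $D\ge2V^*-D$. ∎
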